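# When Rejected Samples Slow Down Regression with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with rejection (RwR), an input with a very noisy label is passed to a human at a fixed cost, so the size of its noise does not affect the optimal loss. It does affect training, because the learner is not told which training samples are of this kind. This paper determines by how much. The noise is symmetric and unimodal, its variance is an arbitrary unknown function of the input, and a regressor is scored with its best rejector. Least squares is then not uniformly consistent. For regressor and rejector classes of log-sizes $d_F$ and $d_G$, the minimax regret under weak realizability is, up to constants,
$$\min\Big\{\Big(\frac{d_F}{n}\Big)^{3/4},\ \frac{d_F+d_G}{n\log(e+d_G/d_F)}\Big\}.$$
The first term is attained by joint learning plus a no-rejection term of weight $(d_F/n)^{1/4}$, although either part alone gives only $(d_F/n)^{1/2}$. For general regressor classes, we express the minimax regret, up to logarithms, through the ordinary minimax risk of the class. In particular, for Hölder classes in dimension $D$, the rejected samples do not change the rate below smoothness $3D/2$, and above it the rate stays at $n^{-3/4}$.

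## 1 Introduction

An RwR system consists of a regressor and a rejector, which decides whether the regressor or a human handles each input. The regressor can be trained in two ways. *Joint learning* fits it together with the rejector, and so uses only the accepted samples. *No-rejection learning*, studied by Li et al. (2024), fits it to all samples and builds the rejector afterwards. To isolate the regressor, those authors introduce the *truncated loss*, which is the RwR loss under the best rejector. They bound its excess by the ordinary prediction error.

The two sides of that bound behave differently. The truncated loss is unchanged when a rejected input becomes noisier, while the prediction error of least squares deteriorates. Very noisy inputs are the reason for having a reject option in the first place. We therefore ask: *how fast can the truncated loss be minimized when the noise level on the rejected inputs is unrestricted?*

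### 1.1 Our Contribution

We first show that least squares can have constant regret, and that no convex even loss of the residual improves on $n^{-1/2}$. For a mixture of the joint and no-rejection objectives, we find the worst-case regret at every mixing weight (Theorem 1).

We then determine the minimax regret for finite classes, up to constants (Theorem 2). A rejector class helps the regressor until $d_G$ reaches order $d_F^{3/4}n^{1/4}\log(en/d_F)$. Beyond that point the mixture is optimal among all learners.

Lastly, we treat general regressor classes with an unrestricted rejector. Up to logarithms, the minimax regret is $\max_{m\le n}(m/n)^{3/4}\mathfrak M_m$, where $\mathfrak M_m$ is the ordinary minimax risk with $m$ samples (Theorems 3 and 4).

These results concern the regressor. We do not bound the error of the subsequent calibration step, and we make no claim of computational efficiency.

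### 1.2 Related Literature

**Regression with Rejection.** Zaoui et al. (2020) identify the optimal pair and analyze plug-in rules, and Cheng et al. (2023) study a surrogate for joint learning. Vasilyev et al. (2026) develop the calibration step and retain the prediction-error bound of Li et al. for the regressor. SelectiveNet (Geifman and El-Yaniv, 2019) adds a full-coverage loss to the selective loss, and our mixed objective is modeled on it.

**Estimation with Unknown Variances.** The closest technical work estimates a common mean from samples with unknown, unequal variances (Chierichetti et al., 2014). Pensia et al. (2022) and Devroye et al. (2023) combine the median with a mode-seeking estimator. If $m\ge n^{1/4}$ of the variances are at most one, the optimal error is $(n/m^4)^{1/6}$ up to logarithms. The lower bound is due to Liang and Yuan (2020) and the upper bound to Compton and Valiant (2024); see also Han et al. (2026). Compton and Schramm (2026) treat linear regression.

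For constant regressors, our exponent $3/4$ can be read off from these results. We also borrow two of their devices: the two-scale Gaussian mixture of Liang and Yuan, and Compton and Valiant's comparison of sign counts in a short and an infinite window. Those works estimate a mean or a linear coefficient. What is new here is the dependence on the rejector class, the exact analysis of the mixed objective, and the characterization for general classes with arbitrary features and feature-dependent noise.

For general classes, Li and Neykov (2026) observe that the usual regression rates can fail without a bound on the conditional variance. Building estimators from pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006).

## 2 Problem Setup

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^D$ and $Y=f^*(X)+\xi$. Let $\mathcal U$ be the family of distributions such that:

- $f^*$ takes values in $[0,1]$;
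- given $X=x$, the noise $\xi$ has an even density, nonincreasing on $[0,\infty)$, with finite variance $\sigma^2(x)$.

The function $\sigma$ need not be bounded or smooth, and the law of $X$ is arbitrary. Regressors in the class $\mathcal F$ take values in $[0,1]$, and rejectors in $\mathcal G$ take values in $\{0,1\}$, with $1$ meaning "accept". The rejection cost is $c\in(0,1]$; larger costs reduce to this case by rescaling.

The letter $C$ denotes constants that depend only on $c$ and may change between occurrences. We set $0/0=0$ and disregard the measurability of suprema and selections.

Write $R(f,x)=\sigma^2(x)+(f-f^*)^2(x)$ for the conditional risk. The RwR loss is
$$L_{\rm RwR}(f,r)=\mathbb E[r(X)R(f,X)+(1-r(X))c].$$
It is minimized over $r$ by $r_f=\mathbf 1\{R(f,\cdot)\le c\}$, and the minimum is the truncated loss $\tilde L(f)=\mathbb E[R(f,X)\wedge c]$. The *regret* of $f$ is
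$$\mathrm{Reg}(f)=\tilde L(f)-\tilde L(f^*)=\mathbb E\big[(f-f^*)^2\wedge(c-\sigma^2)_+\big].$$
With $r^*=r_{f^*}=\mathbf 1\{\sigma^2\le c\}$, it satisfies
$$\tfrac c2\,\mathbb E\big[((f-f^*)^2\wedge1)\mathbf 1\{\sigma^2\le c/2\}\big]\le \mathrm{Reg}(f)\le\mathbb E\big[r^*(f-f^*)^2\big].\tag{1}$$

Following Li et al., a distribution is *weakly realizable* if $f^*\in\mathcal F$ and $r_f\in\mathcal G$ for all $f\in\mathcal F$.

**Definition 1 (Minimax regret).** Let $\mathfrak R_n(\mathcal F,\mathcal G)=\inf_{\hat f}\sup_P\mathbb E\,\mathrm{Reg}(\hat f)$, where $P$ ranges over the weakly realizable members of $\mathcal U$. The learner may output any measurable function. We write $\mathfrak R_n(\mathcal F)$ when $\mathcal G$ contains all measurable rejectors.

## 3 Rates for Finite Classes

In this section $|\mathcal F|\le2^{d_F}$ and $|\mathcal G|\le 2^{d_G}$, for integers $1\le d_F\le n$ and $d_G\ge0$. The class $\mathcal G$ plays no role until Section 3.3.

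### 3.1 Challenge of Unrestricted Noise

The difficulty is already present with two candidates.

**Proposition 1.** *Let $\mathcal F$ consist of the constants $0$ and $1$. Consider the worst-case expected regret over $P\in\mathcal U$ with $f^*\in\mathcal F$.*

*(a) For least squares, it is at least $1/C$ for every $n$.*

*(b) Let $\rho$ be convex, even and nonconstant, possibly depending on $n$. For the minimizer of $\sum_i\rho(Y_i-f(X_i))$, it is at least $n^{-1/2}/C$ when $n\ge C$.*

*(c) If the noise is only required to have conditional mean zero and finite conditional variance, it is at least $c/16$ for every learner and every $n$.*

Part (c) explains why we restrict the shape of the noise. Part (b) holds because a convex loss lets a very noisy sample vote at least as strongly as a clean one.

### 3.2 Mixing Joint and No-Rejection Learning

For $\lambda\in[0,1]$, define
$$\rho_\lambda(t)=(t^2\wedge25)+10\lambda(|t|-5)_+,\qquad \hat f_\lambda\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\rho_\lambda(Y_i-f(X_i)).$$
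Then $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$. Since $\rho_0(t)=\min_{r\in\{0,1\}}\{rt^2+25(1-r)\}$, the choice $\lambda=0$ is joint learning with an unrestricted rejector and an inflated cost. The choice $\lambda=1$ is no-rejection learning with the Huber loss.

**Theorem 1.** *Let $a=d_F/n$, $\ \kappa(\lambda)=\lambda\sqrt a+\min\{\sqrt a,\,a/\lambda\}$, and $w(x)=\mathbb P(|\xi|\le6\mid X=x)$.*

*(a) For every $P\in\mathcal U$, whether or not $f^*\in\mathcal F$,*
$$\mathbb E\,\mathrm{Reg}(\hat f_\lambda)\le6\min_{f\in\mathcal F}\mathbb E\big[w\,(f-f^*)^2\big]+C\kappa(\lambda).$$

*(b) If $n\ge Cd_F$, then for each $\lambda$ there are $\mathcal F$ and $P\in\mathcal U$ with $f^*\in\mathcal F$ and $\mathbb E\,\mathrm{Reg}(\hat f_\lambda)\ge\kappa(\lambda)/C$.*

Both pure strategies therefore have worst-case regret of order $a^{1/2}$, while $\lambda=a^{1/4}$ gives $a^{3/4}$.

The two parts cover each other's weaknesses. Joint learning suffers when many noisy labels happen to land near the fit. In that case the noise is moderate, and the no-rejection term extracts a signal from those samples. When the noise is enormous, the no-rejection term contributes only fluctuations, so its weight should be small.

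Part (a) also discounts approximation error on noisy inputs. For Gaussian noise, $w(x)\le5/\sigma(x)$.

### 3.3 Learning with a Realizable Rejector Class

A class $\mathcal G$ that contains $r^*$ carries information about which samples are clean. The next theorem gives its value.

**Theorem 2.** *Up to factors depending only on $c$,*
$$\sup_{|\mathcal F|\le2^{d_F},\ |\mathcal G|\le2^{d_G}}\mathfrak R_n(\mathcal F,\mathcal G)\asymp\min\Big\{\Big(\frac{d_F}n\Big)^{3/4},\ \frac{d_F+d_G}{n\log(e+d_G/d_F)}\Big\}.$$
*The upper bound needs only $f^*\in\mathcal F$ and $r^*\in\mathcal G$. The lower bound holds with conditionally Gaussian noise.*

The first term is attained by $\hat f_\lambda$ with $\lambda=a^{1/4}$, and the second by Algorithm 1.

> **Algorithm 1 (One rejector per comparison).** Let $N=\lfloor n/2\rfloor$ and $\omega_i=\mathbf 1\{-2\le Y_i\le3\}$.
>
> 1. For $f,h\in\mathcal F$, choose $r_{fh}\in\mathcal G$ to maximize $\sum_{i\le N}r(X_i)(h-f)^2(X_i)(\omega_i-\frac12)$.
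> 2. For $N<i\le2N$, set $V_i=r_{fh}(X_i)\,(h-f)(X_i)\,\mathrm{sgn}(Y_i-f(X_i))$.
> 3. Output a minimizer of $T(f)=\max_h(\sum_iV_i)_+^2/(2\sum_iV_i^2)$.

The second term is smaller, by a logarithm, than the familiar complexity $(d_F+d_G)/n$ of searching over pairs. The reason is that the selected rejector need not be close to $r^*$. It only has to accept inputs whose noise is not enormous, and many enormously noisy labels are very unlikely to look clean together.

## 4 Learning beyond Finite Classes

We now allow a general $\mathcal F$ and an unrestricted rejector. Let $N_n(\delta)$ be the maximum, over $x_1,\dots,x_{2n}$, of the $\delta$-covering number of $\{(f(x_i))_i:f\in\mathcal F\}$ in the maximum norm. Put $\delta_j=2^{-j}$, $H_j=1+\log N_n(\delta_j/8)$, and
$$\Gamma_n=\inf_{J\ge0}\Big\{\delta_J^2+\sum_{j=1}^J\delta_j^{1/2}\Big(\frac{H_j}n\Big)^{3/4}\Big\}.\tag{2}$$

### 4.1 Error Bound

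> **Algorithm 2 (Windowed sign tests).** Let $t_0=\infty$ and $t_k=2^k$ for $k\ge1$.
>
> 1. For $j\ge1$, take a minimal $\delta_j/8$-cover $\mathcal N_j\subset\mathbb R^n$ of $\mathcal F$ on $X_1,\dots,X_n$. Let $\pi_jf$ be an element nearest to $f$.
> 2. For $h,g\in\mathcal N_j$ and $k\ge0$, set
> $$A=\{i:|g_i-h_i|>3\delta_j/4\},\qquad Z_i=\mathrm{sgn}(g_i-h_i)(Y_i-g_i)+\delta_j/2,$$
> $$S_k=\sum_{i\in A}\mathrm{sgn}(Z_i)\mathbf 1\{|Z_i|\le t_k\},\qquad K_k=\sum_{i\in A}\mathbf 1\{|Z_i|\le t_k\}.$$
> 3. Let $T(f)$ be the supremum of $(S_k)_+^2/(2K_k)-\log|\mathcal N_j|-j-k$ over $j,k,g$, with $h=\pi_jf$. Output $\hat f\in\mathcal F$ with $T(\hat f)\le\inf_{\mathcal F}T+1$.

**Theorem 3.** *Let $P\in\mathcal U$ and $f^*\in\mathcal F$. For every $\tau\ge1$, the output of Algorithm 2 satisfies*
$$\mathbb E\big[(\hat f-f^*)^2(X)\,\mathbf 1\{\sigma(X)\le\tau\}\big]\le C\tau^2\Gamma_n,$$
*where $C$ is absolute and $X$ is a fresh input. In particular, $\mathbb E\,\mathrm{Reg}(\hat f)\le C\Gamma_n$.*

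Like no-rejection learning, Algorithm 2 uses neither the cost nor a rejector class.

### 4.2 Comparison with Ordinary Regression

Let $\mathfrak M_m(\mathcal F)$ be the minimax value of $\mathbb E(\hat f-f^*)^2(X)$ with $m$ samples and $N(0,1)$ noise, over all $f^*\in\mathcal F$ and all laws of $X$.

**Theorem 4.** *Suppose each member of $\mathcal F$ is continuous in the last coordinate, and some two members differ by at least $1/2$ at some point. For $n\ge3$, both*
$$\mathfrak R_n(\mathcal F)\qquad\text{and}\qquad\Lambda_n:=\max_{1\le m\le n}\Big(\frac mn\Big)^{3/4}\mathfrak M_m(\mathcal F)$$
*lie between $\Gamma_n/(C\log^4n)$ and $C\Gamma_n$.*

The formula for $\Lambda_n$ describes the hardest distributions. A fraction $p$ of the inputs is worth accepting, and the noise on the others is tuned so that $n$ samples carry the information of only $m=np^{4/3}$ ordinary ones.

**Example 1 (Hölder classes).** Let $\mathcal F$ consist of the $[0,1]$-valued functions with $\beta$-Hölder norm at most one. With constants that also depend on $\beta$ and $D$,
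$$\mathfrak R_n(\mathcal F)\asymp\begin{cases}n^{-2\beta/(2\beta+D)},&\beta<3D/2,\\ n^{-3/4},&\beta>3D/2.\end{cases}$$
At $\beta=3D/2$, our lower and upper bounds are $n^{-3/4}$ and $n^{-3/4}\log n$.

## 5 Attaching the Rejector

### 5.1 Fixed Cost

Suppose the rejector $\hat r$ thresholds an estimate $\hat R$ of $R(\hat f,\cdot)$ at $c$. Proposition 5(b) of Li et al. gives
$$L_{\rm RwR}(\hat f,\hat r)-L_{\rm RwR}(f^*,r^*)\le\mathrm{Reg}(\hat f)+\mathbb E_X|\hat R(X)-R(\hat f,X)|.$$
Our upper bounds can therefore replace the prediction error in their Theorem 1. The calibration term remains. It requires its own data or assumptions, and it may be the larger of the two.

### 5.2 Fixed Budget

For a rejection budget $\gamma$, let $L_\gamma(f)$ be the minimum of $\mathbb E[r(X)R(f,X)]$ over $[0,1]$-valued $r$ with $\mathbb Er\ge1-\gamma$. Take $\tau\ge1$ with $\mathbb P(\sigma(X)\le\tau)\ge1-\gamma$.

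An optimal rejector for $f^*$ accepts the smallest variances, so it vanishes where $\sigma>\tau$. Using the same rejector for $\hat f$ in Theorem 3 gives
$$\mathbb EL_\gamma(\hat f)-L_\gamma(f^*)\le C\tau^2\Gamma_n.$$
One run of Algorithm 2 thus serves every budget, and the noise enters only through a quantile.

## 6 Conclusion

Inputs that will be rejected do not affect a regressor's truncated loss, but they can change the rate at which it is learned. We determined this rate for finite regressor and rejector classes, and up to logarithms for general regressor classes. The best use of the seemingly noisy samples lies between discarding them and trusting them fully. Efficient algorithms, the logarithm at $\beta=3D/2$, and a matching theory for calibration remain open.

## A Auxiliary Lemmas

**Lemma 1.** *Let $\xi$ have variance $\sigma^2$ and an even density $\varphi$ that is nonincreasing on $[0,\infty)$. Let $b,t>0$.*

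*(a) We have $\mathbb P(|\xi\pm b|\le t)\le\mathbb P(|\xi|\le t)$ and $\varphi(t)\le3\sigma^2/(2t^3)$. If $b\le t$, then $\mathbb P(|\xi|\le t)\le(t/b)\mathbb P(|\xi|\le b)$.*

*(b) The odd function $\psi_t(b)=\mathbb E[\mathrm{sgn}(\xi+b)\mathbf 1\{|\xi+b|\le t\}]$ satisfies $\psi_t(b)\ge0$ and $\psi_\infty(b)=\mathbb P(|\xi|\le b)$. If $\sigma,b\le\tau$ and $t\ge4\tau$, then $\psi_t(b)\ge b/(4\tau)$.*

*Proof.* Part (a) follows from the monotonicity of $\varphi$ and from $\sigma^2\ge2\varphi(t)\int_0^ty^2dy$.

By symmetry, $\psi_t(b)=\mathbb P(|\xi|\le b)-\mathbb P(|\xi-t|\le b)$, which is nonnegative by (a). Under the last hypotheses, the first term is at least $\frac b{2\tau}\mathbb P(|\xi|\le2\tau)\ge\frac{3b}{8\tau}$. The second is at most $2b\varphi(3\tau)\le\frac b{9\tau}$. ∎

**Lemma 2.** *Let $V_i\in[-1,1]$ be independent, $S=\sum V_i$, $K=\sum V_i^2$, and $\ell\ge1$.*

*(a) If $\mathbb E[V_i\mid|V_i|]\le0$ for all $i$, then $\mathbb P(S_+^2>2\ell K)\le e^{-\ell}$.*

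*(b) Outside an event of probability $2e^{-\ell}$, the inequality $S_+^2\le4\ell K$ implies $\mathbb ES\le C(\sqrt{\ell\,\mathbb EK}+\ell)$.*

*Proof.* Part (a) is Hoeffding's inequality, conditionally on the $|V_i|$. For (b), Bernstein's inequality gives $S\ge\mathbb ES-\sqrt{2\ell\,\mathbb EK}-2\ell$, and $\mathbb Ee^K\le e^{2\mathbb EK}$ gives $K\le2\mathbb EK+\ell$. Each fails with probability at most $e^{-\ell}$. ∎

**Lemma 3.** *For $p\in(0,1]$, let $\nu_p=pN(0,c/2)+(1-p)N(0,cp^{-4/3}/2)$. There is $C_1=C_1(c)\ge1$ such that two translates of $\nu_p$ at distance $b\le1$ have Kullback–Leibler divergence at most $C_1p^{4/3}b^2$.*

*Proof.* Convexity gives the bound $b^2/c$, which suffices for $p\ge1/2$.

For $p<1/2$, let $\varphi_1,\varphi_2$ be the two component densities. The mixture density is at least $\varphi_2/2$, and $\varphi_2\ge p^{2/3}\varphi_1$. The $\chi^2$-divergence, which dominates the Kullback–Leibler divergence, is therefore at most
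$$4p^{4/3}\!\int\frac{(\varphi_1(\cdot-b)-\varphi_1)^2}{\varphi_1}+4\!\int\frac{(\varphi_2(\cdot-b)-\varphi_2)^2}{\varphi_2}=4p^{4/3}\big(e^{2b^2/c}-1\big)+4\big(e^{2p^{4/3}b^2/c}-1\big).\quad∎$$

**Lemma 4.** *Let $X\sim\mu$ be atomless, let $f$ be $[0,1]$-valued, and let $\nu',\nu''$ be centered laws of finite variance, with $\nu'$ of variance at most $c/2$. Let $P_{f,G}$ have mean function $f$, noise $\nu'$ on a set $G$, and noise $\nu''$ elsewhere. Let $Q_f$ have mean function $f$ and noise $p\nu'+(1-p)\nu''$ everywhere. For any learner $\hat f$, with $\bar f$ its clipping to $[0,1]$,*
$$\sup_G\mathbb E_{P_{f,G}}\mathrm{Reg}(\hat f)\ge\tfrac{cp}2\,\mathbb E_{Q_f}\|\bar f-f\|_{L_2(\mu)}^2.$$

*Proof.* Split the feature space into $B$ cells of equal mass, and put each in $G$ independently with probability $p$. Except with probability $(n+1)^2/B$, the training features and a fresh feature lie in distinct cells. Given such features, the labels have their law under $Q_f$, and the fresh feature is in $G$ independently with probability $p$. Apply (1) and let $B\to\infty$. ∎

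## B Proofs of Section 3

In the lower bounds of this appendix, $X$ is uniform.

### B.1 Proof of Proposition 1

For (a) and (b), take $f^*=0$. The noise is uniform on $[-\sqrt c,\sqrt c]$ on a set of mass $p$, and $N(0,M^2)$ elsewhere. Outputting $1$ has regret at least $cp/2$. We let $M\to\infty$ with $n$ fixed.

(a) Take $p=1/2$. In the limit, the sample mean exceeds $1/2$ with probability at least $1/4$.

(b) The learner outputs $1$ if $\sum_iv(Y_i)<0$, where $v(y)=\rho(y-1)-\rho(y)$. This function is nonincreasing, odd about $1/2$, and not identically zero. Hence there is $B>0$ with $|v|\le B$ on $[-1,1]$ and $|v|\ge B$ outside a bounded set.

Take $p=1/(10\sqrt n)$. With probability at least $1/2$, the number $N$ of low-noise samples is at most $\sqrt n/5$. At a vanishing cost in total variation, replace the other labels by $N(1/2,M^2)$ variables. Given their magnitudes, the corresponding terms $v(Y_i)$ have independent fair signs. With probability tending to one, all these magnitudes are at least $B$.

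By Erdős (1945), such a sum lies in any open interval of length $2B$ with probability at most $(n-N)^{-1/2}$. It therefore lies in $[-NB,NB]$ with probability at most $(N+1)/\sqrt{n-N}\le1/2$. By symmetry it is below $-NB$ with probability at least $1/4$, and then the learner outputs $1$.

(c) Apply Lemma 4 with $f\equiv\theta\in\{0,1\}$, $p=1/2$, and $\nu'$ the point mass at zero. Let $\nu''$ be the law of $(1-2\theta)\zeta$, where $\zeta=1$ with probability $1-\eta$ and $\zeta=1-1/\eta$ otherwise. As $\eta\to0$, the labels become fair coin flips under both $Q_0$ and $Q_1$. Since $\frac12(y^2+(1-y)^2)\ge\frac14$, the bound $c/16$ follows. ∎

### B.2 Proof of Theorem 1

(a) Fix $x$, and put $e_\lambda(b)=\mathbb E[\rho_\lambda(\xi+b)-\rho_\lambda(\xi)\mid X=x]$ for $|b|\le1$. This function is even and $e_\lambda(0)=e_\lambda'(0)=0$. Its derivative is absolutely continuous, with
$$e_\lambda''(b)=2\,\mathbb P(|\xi+b|\le5)-10(1-\lambda)\big(\varphi(5-b)+\varphi(5+b)\big).$$
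Lemma 1(a) gives three facts.

- We have $e_\lambda''\le2w$, so $e_\lambda(b)\le wb^2$.
- If $\sigma(x)\le1$, then $e_\lambda''\ge\frac{15}8-\frac{30}{64}\ge1$, so $e_\lambda(b)\ge b^2/2$.
- We have $e_1''\ge2\mathbb P(|\xi|\le4)\ge\frac43w$. Also $e_0\ge0$, because $\rho_0$ is a positive mixture of the functions $\mathbf 1\{|t|>s\}$. Hence $e_\lambda(b)\ge\frac23\lambda wb^2$.

Let $V_f=\rho_\lambda(Y-f(X))-\rho_\lambda(Y-f^*(X))$, with mean $\mathcal E(f)$ and sample mean $\mathcal E_n(f)$. The first two facts and (1) give
$$\mathrm{Reg}(f)\le2\mathcal E(f)\le2\,\mathbb E[w(f-f^*)^2].$$
We always have $|V_f|\le10|f-f^*|$, and $|V_f|\le10\lambda$ when $|\xi|>6$. For $\lambda>0$, the third fact then yields
$$\mathbb EV_f^2\le150\,\mathcal E(f)/\lambda+100\lambda^2.$$

Put $a_z=(d_F+z)/n$ for $z\ge0$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-z}$, all $f\in\mathcal F$ satisfy
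$$|\mathcal E_n(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+C\big(a_z/\lambda+\lambda\sqrt{a_z}\big).$$
Thus $\mathcal E(\hat f_\lambda)\le3\min_f\mathcal E(f)+C(a_z/\lambda+\lambda\sqrt{a_z})$. For every $\lambda\ge0$, Hoeffding's inequality gives the same conclusion with remainder $C\sqrt{a_z}$. Integrating over $z$ proves (a).

(b) Take $d_F$ cells of equal mass. Let $\mathcal F$ consist of the $\{0,1\}$-valued functions that are constant on each cell, and let $f^*=0$. Set
$$m=1/a,\qquad M=\max\{12,m\lambda^2\},\qquad v=1/M+\lambda^2,\qquad p=\sqrt{v/m}.$$
Then $p\asymp\kappa(\lambda)$, and $p\le1/2$ for large $m$. In each cell, the noise is $N(0,c/2)$ on a fraction $p$ and uniform on $[-M,M]$ on the rest.

Let $V=\rho_\lambda(Y-1)-\rho_\lambda(Y)$, so $|V|\le10$. For the uniform noise, $e_0(1)=0$ and $e_1(1)\le6/M$. Since $\lambda/M\le(mM)^{-1/2}\le p$, we get $0\le\mathbb EV\le16p$. Moreover, $V\ge1$ for $Y\in[-1,0]$ and $V=10\lambda$ for $Y\le-6$, so $\mathbb EV^2\ge v/4$.

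For a cell $I$, the sum $\sum_iV_i\mathbf 1\{X_i\in I\}$ therefore has mean at most $16\sqrt{mv}$. For large $m$, its variance is at least $mv/8$. Its terms are bounded, and $mv\ge\min\{m/12,2\sqrt m\}$. By the Berry–Esseen theorem, it is negative with probability at least $1/C$ once $m\ge C$.

In that event $\hat f_\lambda=1$ on $I$, which contributes regret $cp/(2d_F)$. Summing over the cells proves (b). ∎

### B.3 Proof of Theorem 2

**Upper bound.** By Theorem 1, it remains to analyze Algorithm 1, and we may assume $n\ge2$. For $z\ge0$, set
$$\ell=d_F+z,\qquad\ell'=\ell+d_G,\qquad\theta=\max\{1,\tfrac14\log(e+d_G/d_F)\}.$$
For $f\in\mathcal F$ and $r\in\mathcal G$, write $\Delta=f^*-f$ and
$$U_r=\sum_{i\le N}(r\Delta^2)(X_i)\,\omega_i,\qquad W_r=\sum_{i\le N}(r\Delta^2)(X_i).$$
Denote their means by $u_r\le w_r$. Put $k_f=w_{r^*}$, so that $\mathrm{Reg}(f)\le k_f/N$ by (1).

*The first half of the sample.* With probability at least $1-3e^{-z}$, for all $f$ and $r$,
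$$\theta U_r\le e^\theta u_r+\ell',\qquad w_r\le2W_r+2\ell',\qquad U_{r^*}-W_{r^*}/2\ge k_f/8-C\ell.$$
The first two follow from $\mathbb Ee^{sU}\le\exp((e^s-1)\mathbb EU)$, valid for sums of independent $[0,1]$ variables, with $s=\theta$ and $s=-1$. The third is Bernstein's inequality and needs no union over $\mathcal G$. Indeed, $|\xi_i|\le2$ implies $\omega_i=1$, so its left side has mean at least $k_f/4$ and variance at most $k_f/4$.

Suppose $k_f\ge C(\ell+\ell'/\theta)$ for a large enough $C$, and let $r=r_{ff^*}$. Since $r^*$ is a competitor in step 1,
$$U_r\ge k_f/16\ge2\ell'/\theta,\qquad W_r\le2U_r.$$
Hence $u_r\ge\theta e^{-\theta}U_r/2$ and $w_r\le5\theta U_r$. It follows that
$$u_r^2/w_r\ge e^{-2\theta}k_f/320.\tag{3}$$

*The second half.* Condition on the first half. For the pairs $(f^*,h)$, the $V_i$ are symmetric. Lemma 2(a) gives $T(\hat f)\le T(f^*)\le\ell$ with probability at least $1-e^{-z}$.

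For a pair $(f,f^*)$, we have $\mathbb EK=w_r$. By Lemma 1,
$$\mathbb ES=N\,\mathbb E\big[r|\Delta|\,\mathbb P(|\xi|\le|\Delta|\mid X)\big]\ge\tfrac N3\,\mathbb E\big[r\Delta^2\mathbf 1\{|\xi|\le3\}\big]\ge u_r/3.$$
Apply Lemma 2(b) to all these pairs. Outside a further event of probability $2e^{-z}$, the choice $f=\hat f$ satisfies $u_r\le C(\sqrt{\ell w_r}+\ell)$. Since $u_r\le w_r$, this gives $u_r^2/w_r\le C\ell$.

Comparing with (3), we obtain $k_{\hat f}\le C(\ell'/\theta+e^{2\theta}\ell)$ with probability at least $1-6e^{-z}$. Integration gives
$$\mathbb Ek_{\hat f}\le C\Big(\frac{d_F+d_G}\theta+d_F\sqrt{e+d_G/d_F}\Big)\le\frac{C(d_F+d_G)}{\log(e+d_G/d_F)}.$$

**Lower bound.** First take noise $N(0,c/2)$ everywhere, and functions equal to $0$ or $\sqrt{cd_F/(2n)}$ on each of $d_F$ equal cells. Every $r_f$ is identically one, so a single rejector suffices. Changing one cell gives divergence $1/2$, and Assouad's lemma yields regret at least $d_F/(Cn)$.

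Now let $b\ge2$ be the largest power of two with
$$b^4\le n/d_F\qquad\text{and}\qquad100\,b\log_2b\le d_G/d_F.$$
If $b$ does not exist or is below a large constant, the first bound already has the required order. Otherwise the claimed rate is at most $Cd_Fb/n$, and it suffices to prove a lower bound of that order.

*Construction.* Put
$$p=b^{-3},\qquad m=b^4/(8C_1),\qquad B=b^{12},\qquad t=6b.$$
Take $d_F$ disjoint cells $I_l$, each of mass $m/n$. Let $\mathcal F$ consist of the functions that equal some $\vartheta_l\in\{0,1\}$ on each $I_l$ and vanish elsewhere.

Split each cell into $B$ equal subcells, indexed by the field $\mathbb F_B$, and fix $\Sigma\subset\mathbb F_B$ of size $pB$. Assign to each $I_l$ a polynomial over $\mathbb F_B$ of degree at most $t$. Call a subcell *clean* if the polynomial maps its index into $\Sigma$. The noise is $N(0,c/2)$ on clean subcells and $N(0,cb^4/2)$ everywhere else.

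Every $r_f$ vanishes outside the cells. On each cell, it is either zero or the indicator of one of at most $B^{t+1}$ clean sets. A single class $\mathcal G$ of size at most $(B^{t+1}+1)^{d_F}\le2^{d_G}$ therefore makes all these distributions weakly realizable.

*The clean samples look independent.* Draw all $\vartheta_l$ and all polynomials independently and uniformly. Condition on a fresh input $X$ being a clean point of $I_l$. This event has probability $pm/n$, and it is independent of the training features and the $\vartheta$'s.

Let $L$ be the number of training features in $I_l$. Except with probability $(m^2/2+m)/B\le2b^{-4}$, these features and $X$ occupy distinct subcells. The values of a random polynomial of degree at most $t$ are $(t+1)$-wise independent. So, after our conditioning, the $L$ indicators of being clean are $t$-wise independent Bernoulli$(p)$ variables.

Compare their law with that of fully independent indicators. By the Bonferroni inequalities, the two probabilities of a given pattern with $s<t$ ones differ by at most $\binom{L-s}{t-s}p^t$. Under either law, the patterns with at least $t$ ones have total probability at most $\binom Ltp^t$. Summing over patterns, the total variation distance is at most $2^t\binom Ltp^t$. Its mean over $L$ is at most
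$$(2mp)^t/t!\le(e/3)^{6b}.$$

*Testing.* With fully independent indicators, the labels in $I_l$ have noise $\nu_p$. By Lemma 3, the two values of $\vartheta_l$ then give divergence at most $C_1mp^{4/3}=1/8$, and hence total variation at most $1/4$. Labels outside $I_l$ carry no information about this cell. For large $b$, the two actual conditional laws of the sample and $X$ are therefore within total variation $1/2$.

Every learner thus has $|\hat f(X)-\vartheta_l|\ge1/2$ with conditional probability at least $1/4$. By (1), its average regret is at least
$$d_F\cdot\frac{pm}n\cdot\frac c{32}\ge\frac{d_Fb}{Cn}.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Theorem 3

Condition on the features. For $z\ge0$, put $\ell_{jk}=\log|\mathcal N_j|+j+k+z$, so that $\sum_{j,k}|\mathcal N_j|e^{-\ell_{jk}}\le e^{-z}$. For $i\in A$, the variable $Z_i$ has the law of $\xi_i+b_i$, where
$$b_i=\mathrm{sgn}(g_i-h_i)(f^*(X_i)-g_i)+\delta_j/2.$$

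**The true function passes.** If $h=\pi_jf^*$, then $b_i\le\delta_j/8-3\delta_j/4+\delta_j/2<0$ on $A$. By Lemmas 1(b) and 2(a), $T(f^*)\le z$ with probability at least $1-e^{-z}$. On this event, all tests with $h=\pi_j\hat f$ satisfy $(S_k)_+^2\le4\ell_{jk}K_k$.

**Error on the sample.** Take $g=\pi_jf^*$, so that $b_i\in[3\delta_j/8,5\delta_j/8]$. Apply Lemma 2(b) to every $j$, $k$ and $h\in\mathcal N_j$, and use $\mathbb ES_k\le\mathbb EK_k$. With overall probability at least $1-3e^{-z}$,
$$\mathbb ES_k\le C\sqrt{\ell_{jk}\,\mathbb EK_k}\qquad\text{for all }j,k,\text{ at }h=\pi_j\hat f.\tag{4}$$
These expectations are computed with $h$ held fixed.

Choose $k\ge1$ with $4\tau\le t_k<8\tau$, and write $\ell=\ell_{jk}$. Inequality (4) for the infinite window gives
$$\sum_{i\in A}\mathbb P(|\xi_i|\le b_i)\le C\sqrt{n\ell}.$$
By Lemma 1(a), this bounds the expected count in the short window: $\mathbb EK_k\le C(\tau/\delta_j)\sqrt{n\ell}$.

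Let $m_j$ count the indices with $\sigma(X_i)\le\tau$ and $|\hat f-f^*|(X_i)>\delta_j$. They all belong to $A$, so Lemma 1(b) gives $\mathbb ES_k\ge3\delta_jm_j/(32\tau)$. Inequality (4) for the short window now yields
$$\frac{m_j}n\le C\Big(\frac\tau{\delta_j}\Big)^{3/2}\Big(\frac{\ell_{jk}}n\Big)^{3/4}.$$

Let $\phi_f=(f-f^*)\mathbf 1\{\sigma\le\tau\}$, with empirical and population $L_2$ norms $\|\cdot\|_n$ and $\|\cdot\|$. For every $J$,
$$\|\phi_{\hat f}\|_n^2\le\delta_J^2+\sum_{j=1}^J4\delta_j^2\frac{m_j}n\le\delta_J^2+C\tau^{3/2}\sum_{j=1}^J\delta_j^{1/2}\Big(\frac{H_j+j+k+z}n\Big)^{3/4}.$$
We have $\sum_j\delta_j^{1/2}(j+k+z)^{3/4}\le C\sqrt\tau(1+z)$ and $H_1\ge1$. Hence $\|\phi_{\hat f}\|_n^2\le C\tau^2(1+z)\Gamma_n$, and integration gives $\mathbb E\|\phi_{\hat f}\|_n^2\le C\tau^2\Gamma_n$.

**Error on a fresh input.** Theorem 11.2 of Györfi et al. (2002) states that, for a class of functions bounded by one,
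$$\mathbb P\big(\exists\phi:\|\phi\|>2\|\phi\|_n+\epsilon\big)\le3\,\mathbb E\,\mathsf N(\sqrt2\epsilon/24)\,e^{-n\epsilon^2/288},$$
where $\mathsf N$ is the empirical $L_2$ covering number on $2n$ independent features. For our class it is at most $e^{H_j}$ when $\epsilon\ge3\delta_j$. Thus, for every $j\ge1$,
$$\mathbb E\|\phi_{\hat f}\|^2\le8\,\mathbb E\|\phi_{\hat f}\|_n^2+C(\delta_j^2+H_j/n).$$

Let $\Gamma<1$ be the value of the bracket in (2) at some $J$. If no such value exists, the theorem is trivial. The least $j$ with $\delta_j^2\le\Gamma$ satisfies $1\le j\le J$ and $\delta_j^2>\Gamma/4$. Then $\Gamma\ge\delta_j^{1/2}(H_j/n)^{3/4}$ implies $H_j/n\le4^{1/3}\Gamma$. The last term above is therefore at most $C\Gamma$. Let $\Gamma\downarrow\Gamma_n$. The regret bound follows from (1) with $\tau=1$. ∎

### C.2 Proof of Theorem 4

**Upper bounds.** Theorem 3 gives $\mathfrak R_n\le C\Gamma_n$. Applied to $m$ samples with $N(0,1)$ noise, it also gives $\mathfrak M_m\le C\Gamma_m\le C(n/m)^{3/4}\Gamma_n$. Hence $\Lambda_n\le C\Gamma_n$.

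**A common lower bound.** Fix an atomless $\mu$ and an integer $1\le m\le n$, and set $p=(m/n)^{3/4}$. Consider two experiments: $m$ samples with $N(0,1)$ noise, and $n$ samples with noise $\nu_p$. In both, the divergence between $f$ and $h$ is at most $C_1m\|f-h\|^2_{L_2(\mu)}$. Suppose this bound forces a minimax squared $L_2(\mu)$ error of at least $\varepsilon$. Then Lemma 4 gives
$$\min\{\mathfrak R_n,\Lambda_n\}\ge\tfrac c2(m/n)^{3/4}\varepsilon.\tag{5}$$

For finitely many regressors, a finitely supported $\mu$ can be made atomless by spreading each atom over a short segment in the last coordinate. By continuity, this changes their distances arbitrarily little.

By assumption, there are two regressors at distance at least $1/3$ for some such $\mu$. Take $m=1$. Their divergence is at most $C_1$, so the Bretagnolle–Huber inequality gives $\varepsilon\ge1/C$. Thus
$$\min\{\mathfrak R_n,\Lambda_n\}\ge n^{-3/4}/C.\tag{6}$$

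**Selecting a scale.** Put $\Phi(\delta,H)=\min\{\delta^2,\delta^{1/2}(H/n)^{3/4}\}$. Let $J\ge1$ be the least index with $H_J\ge n\delta_J^2$, so that $\delta_J\ge1/(2\sqrt n)$. Evaluating (2) at $J-1$ shows that some $j\le J$ satisfies
$$\Gamma_n\le C\log n\cdot\Phi(\delta_j,H_j).\tag{7}$$

Let $\eta=\delta_j/32$. Points $x_i$ are *$\eta$-shattered* if there are levels $y_i$ such that every sign pattern $s$ has some $f\in\mathcal F$ with $s_i(f(x_i)-y_i)\ge\eta$ for all $i$. Let $k$ be the largest size, capped at $2n$, of such a set. Theorem 12.8 of Anthony and Bartlett (1999) gives $\log N_n(4\eta)\le C(1+k)\log^2(n/\eta)$. Hence $H_j\le C(1+k)\log^2n$.

Let $C_0$ be a large constant. If $k\le C_0\log n$, then $\Phi(\delta_j,H_j)\le Cn^{-3/4}\log^{9/4}n$, and (6) and (7) finish the proof.

**A local packing.** Otherwise, let $\mu$ be uniform on the shattered points, spread as above. The Varshamov–Gilbert bound gives at least $2^{k/8}$ regressors with pairwise distances in $(\eta/2,1]$.

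Cover this family by balls of radius $1/2$, cover its part in each ball by balls of radius $1/4$, and continue until the radius first falls below $\eta/2$. At each step, use a maximal separated subset as the centers. There are at most $C\log n$ steps, and each final ball contains one regressor.

Some step therefore produces $e^H$ regressors with pairwise distances in $(\Delta,4\Delta]$, where $\Delta\ge\eta/4$ and $H\ge k/(C\log n)$. In particular $H_j\le CH\log^3n$, and $H\ge64C_1$ if $C_0$ is large enough.

Take $m=\min\{n,\lfloor H/(64C_1\Delta^2)\rfloor\}\ge1$. All pairwise divergences are at most $H/4$, so Fano's inequality gives $\varepsilon\ge\Delta^2/8$. By (5),
$$\min\{\mathfrak R_n,\Lambda_n\}\ge\frac{\Phi(\Delta,H)}C\ge\frac{\Phi(\delta_j,H_j)}{C\log^{9/4}n}.$$
Together with (7), this proves the theorem. ∎

### C.3 Proof of Example 1

The Kolmogorov–Tikhomirov entropy bound gives $H_j\le C\delta_j^{-D/\beta}$. The sum in (2) is therefore at most
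$$Cn^{-3/4}\sum_{j\le J}\delta_j^{1/2-3D/(4\beta)}.$$
For $\beta>3D/2$ the series converges. For $\beta=3D/2$, take $J=\lceil\log_2n\rceil$. For $\beta<3D/2$, take $\delta_J\asymp n^{-\beta/(2\beta+D)}$. Theorem 3 then gives the upper bounds.

The lower bound $n^{-3/4}$ is (6). For the other one, take uniform features and noise $N(0,c/2)$ everywhere. The classical minimax squared error in this model is at least of order $n^{-2\beta/(2\beta+D)}$ (Stone's bound; see Györfi et al., 2002, Chapter 3), and (1) transfers it to the regret. ∎
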